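# The Worst-Case Sample Size of Subgroup Discovery, Class by Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling algorithms for subgroup discovery usually derive their sample size from the cardinality or the VC dimension of the hypothesis space. For utility functions that come from significance tests, neither number determines how much data is needed. We consider the utilities $g^a(p-p_0)$, $a>0$, and the square root of the chi-square criterion. For these we determine the worst-case expected number of examples that the best sequential algorithm needs to find an $\varepsilon$-best subgroup with confidence $1-\delta$. The formula is combinatorial and tight up to factors that depend only on $a$. It holds for all small $\varepsilon$, all $\delta\le 1/4$, and every hypothesis space that meets a mild non-degeneracy condition.

For the binomial test ($a=1/2$) and the root of chi-square, exactly three finite rates occur at fixed confidence: $\varepsilon^{-2}$, $\varepsilon^{-2}\log\log(1/\varepsilon)$ and $\varepsilon^{-2}\log(1/\varepsilon)$. In the middle case we also find the leading constant, which is the same for all hypothesis spaces.

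## 1. Introduction

A subgroup discovery system searches a space $H$ of descriptions for those that single out a large and unusual part of a population. When it works from random records, the user needs to know how many records guarantee a nearly optimal answer. For classification accuracy this is settled. Every nontrivial space of VC dimension $d$ needs on the order of $(d+\log(1/\delta))/\varepsilon^2$ examples.

Scheffer and Wrobel (2001) raised the question for utility functions that are not averages over records. They gave a sequential algorithm for explicitly listed hypothesis spaces, with sample bounds that grow with $\log|H|$, and they stated an impossibility result for the chi-square criterion. Their bounds do not apply once a numeric attribute makes $H$ infinite, and they come without matching lower bounds.

Here we give the counterpart of the VC characterization for these utilities. The VC dimension remains the right parameter when the generality of a subgroup enters with an exponent above $1/2$. At $1/2$ and below, it must be replaced by a count of the *small* subgroups that $H$ can cut out of a finite set of records. At exactly $1/2$, the exponent of the significance tests, the number of scales at which $H$ can offer a subgroup matters as well. Upper and lower bounds match for each non-degenerate $H$ separately, with constants that do not depend on $H$.

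Section 2 describes the setting and earlier results, and Section 3 states the characterization. Section 4 proves the upper bound and Section 5 the lower bound. Section 6 derives the three rates and the leading constant, treats common hypothesis spaces, and revisits the impossibility result. Section 7 concludes.

## 2. Problem Setting and Prior Work

Records $(x,y)\in X\times\{0,1\}$ are drawn independently from an unknown distribution $D$ with marginal $\mu$ on $X$. A hypothesis is a set $h\subseteq X$. We write
$$g=\mu(h),\qquad q=\Pr[x\in h,\ y=1],\qquad p=q/g,\qquad p_0=\Pr[y=1].$$
The utility functions that we study are
$$f_a=g^a(p-p_0),\qquad |f_a|,\qquad \chi=\sqrt{\frac{g}{1-g}}\;|p-p_0| .$$
All of them are zero by convention when $g\in\{0,1\}$. The family $f_a$ is standard (Klösgen, 1996), and $f_{1/2}$ is the binomial test. Up to a factor independent of $h$, $\chi^2$ is the chi-square criterion and the Gini gain. A hat denotes a value on the empirical distribution; in particular, $\hat f$ uses $\hat p_0$. We make the usual measurability assumptions (countable $H$ suffices). Logarithms are natural.

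After Scheffer and Wrobel, the term $\log|H|$ was replaced by the pseudodimension (Riondato & Vandin, 2020) and, for significant patterns, by resampling estimates (Pellegrina & Vandin, 2024).

The difficulty with the binomial test is that subgroups of generality about $\varepsilon^2$ can still win. Relative deviation inequalities handle such subgroups with a complexity term $d\log(1/\varepsilon)$ (Vapnik & Chervonenkis, 1974; Li et al., 2001). The ratio inequalities of Giné and Koltchinskii (2006), combined with the star number $s$ of Hanneke and Yang (2015), reduce this term to about $d\log\min\{s,1/\varepsilon^2\}+\log\log(1/\varepsilon)$. Even this is too large by an unbounded factor for natural spaces (Section 6.3).

In realizable classification, the known bounds for empirical risk minimization in terms of $d$ and $s$ leave a similar gap (Hanneke, 2016). Zhivotovskiy and Hanneke (2018) obtain matching bounds through local entropy for classification with bounded noise, under a regularity condition on the class. For particular spaces, the extra factors are familiar from scan statistics: an iterated logarithm for thresholds (Darling & Erdős, 1956), and a logarithm for intervals and rectangles (Arias-Castro et al., 2005). We know of no earlier class-by-class characterization for the binomial test or for $\chi$.

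## 3. Generalized Problem Setting

We keep the guarantee of Scheffer and Wrobel, admit infinite spaces, and ask for the best possible sample size.

**Definition 1 (Sample complexity).** A set $G$ of $n$ hypotheses is *correct* if $f(h')\le f(h)+\varepsilon$ for all $h\in G$ and $h'\in H\setminus G$. Consider all randomized sequential algorithms that, for $n=1$ and every $D$, return a correct answer with probability at least $1-\delta$. Then $m_H(\varepsilon,\delta)$ is the infimum over these algorithms of $\sup_D \mathbb E_D[\text{number of examples}]$.

A *trace* of $H$ on a finite set $S\subseteq X$ is a set $h\cap S$ with $h\in H$. Let $d$ be the VC dimension of $H$.

**Definition 2 (Shallow entropy).** Let $\Pi(t,k)$ be the largest number of traces with at most $k$ elements on a set of at most $t$ points. For $d<\infty$ and $0<\eta\le1$, put
$$\sigma(\eta)=\log\Pi(d/\eta,\ d).$$

The function $\Pi$ is essentially the shallow-cell complexity of computational geometry (Chan et al., 2012). The function $\sigma$ is non-increasing, and
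$$d\log2\le\sigma(\eta)\le d\log(e/\eta).\tag{1}$$

**Definition 3 (Ladders and stars).** A *ladder* of length $r$ consists of $h_1,\dots,h_r\in H$ and points $x_1,\dots,x_r$ such that $x_j\in h_j$, and $x_j\notin h_i$ for $i<j$. It is a *star* if $x_j\notin h_i$ for all $i\neq j$. We write $\ell$ and $s$ for the suprema of the lengths of ladders and of stars.

These are the eluder dimension and the star number centered at the empty set (Li et al., 2022; Hanneke, 2024). Clearly $d\le s\le\ell$.

We call $H$ *non-degenerate* if $\ell\ge3$. This holds as soon as some hypothesis covers a point missed by two distinct nonempty hypotheses. Since $\chi$ gives the same value to $h$ and to $X\setminus h$, **in all statements about $\chi$ we first close $H$ under complements**. This does not change $m_H$.

**Theorem 1 (Characterization).** *For each $a>0$ there are constants $\varepsilon_a,c_a,C_a>0$ with the following property. Let $H$ be non-degenerate, $\varepsilon\le\varepsilon_a$ and $\delta\le1/4$. Let the utility be $f_a$ or $|f_a|$, or let it be $\chi$ and put $a=1/2$. If $d=\infty$, then $m_H(\varepsilon,\delta)=\infty$. Otherwise $c_aM\le m_H(\varepsilon,\delta)\le C_aM$, where*
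$$
M=M(\varepsilon,\delta)=
\begin{cases}
\dfrac{d+\log(1/\delta)}{\varepsilon^2}, & a>1/2,\\[3mm]
\dfrac{\sigma(\varepsilon^2)+\log\min\{\ell,\log(1/\varepsilon)\}+\log(1/\delta)}{\varepsilon^2}, & a=1/2,\\[3mm]
\dfrac{\sigma(\varepsilon^{1/a})+\log(1/\delta)}{\varepsilon^{1/a}}, & a<1/2.
\end{cases}
$$

From now on $H$ is non-degenerate, and $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend at most on $a$.

## 4. Algorithm

The upper bound rests on a confidence bound that holds for all hypotheses at once.

**Theorem 2 (Uniform confidence bound).** *In the setting of Theorem 1 with $d<\infty$, there is a constant $C'_a$ such that for every $D$ and every sample size $m\ge C'_aM(\varepsilon,\delta)$,*
$$\Pr\Big[\sup_{h\in H}|\hat f(h)-f(h)|>\varepsilon/2\Big]\le\delta .$$

Table 1 uses this bound in a stopping rule of the Scheffer–Wrobel type.

**Table 1.** Sequential sampling for the $n$ best hypotheses.

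> **Input:** $n<|H|$, $\varepsilon$, $\delta$.
>
> 1. Let $I$ be the largest integer with $2^I\varepsilon\le\varepsilon_a$.
> 2. For $i=I,I-1,\dots,0$:
>    - (a) Draw examples until there are at least $C'_aM(2^i\varepsilon,\,2^{-i-1}\delta)$.
>    - (b) Let $G$ consist of $n$ hypotheses of largest empirical utility.
>    - (c) If $\min_{G}\hat f-\max_{H\setminus G}\hat f\ge(2^i-1)\varepsilon$, output $G$ and stop.

With probability at least $1-\delta$, all estimates in each round $i$ are within $2^{i-1}\varepsilon$ of the truth, and then the output is correct. The test always succeeds at $i=0$. Moreover,
$$M(2^i\varepsilon,2^{-i-1}\delta)\lesssim(i+1)4^{-i}M(\varepsilon,\delta).$$
Theorem 2 therefore gives the upper bound of Theorem 1, in fact for every $n$. The rest of this section proves Theorem 2.

### 4.1 Covering the Small Subgroups

**Lemma 1.** *For real $K\ge1$ and integer $r\ge1$,*
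$$\sigma(\eta/K)\le\sigma(\eta)+d\log(2eK),\qquad \Pi(t,rd)\le r^{rd}\,\Pi(t,d)^r .$$

*Proof.* For the first claim put $t=\lfloor d/\eta\rfloor$, and let $t<|S|\le Kd/\eta\le2Kt$. A random $t$-subset of $S$ contains a given trace of size $k\le d$ with probability $\binom tk/\binom{|S|}k\ge(2eK)^{-d}$. The traces contained in the subset are distinct traces on it. Averaging gives the claim.

For the second claim, color $S$ at random with $r$ colors. A trace of size at most $rd$ has at most $d$ points of each color with probability at least $r^{-rd}$. For a fixed coloring there are at most $\Pi(t,d)^r$ such traces. ∎

By (1) and Lemma 1, changing the argument of $\sigma$ by a constant factor changes its value by at most a constant factor.

The next proof iterates the argument behind the shallow packing lemma (Haussler, 1995; Dutta et al., 2016; Mustafa, 2016). It uses the following theorem of Haussler et al. (1994). There is a deterministic rule which, given $t$ independent points from $\mu$ labeled by any $h\in H$, returns a set $h'$ with $\mathbb E\,\mu(h\triangle h')\le2d/(t+1)$.

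**Lemma 2.** *Let $\mu$ be finitely supported and $0<\gamma\le1$. For each integer $j\ge0$, the class $\{h\in H:\mu(h)\le\gamma\}$ is covered by at most $\exp(Cj^2\sigma(\gamma))$ balls of radius $2^{1-j}\gamma$, centered at its own members. The distance is $\mu(h\triangle h')$, and $C$ is an absolute constant.*

*Proof.* One ball suffices for $j=0$. Let $j\ge1$ and $u=2^{1-j}\gamma$. Fix $h_0$ in the class. Let $F$ be a subfamily whose members are within $2u$ of $h_0$ and at least $u$ apart. A maximal such family covers the ball of radius $2u$ at radius $u$. By induction it is therefore enough to show $\log|F|\lesssim j\sigma(\gamma)$.

Draw $t=\lceil16d/u\rceil\le17d/u$ points from $\mu$. For each $h\in F$, Markov's inequality gives probability at most $1/4$ to each of three events:

- the prediction rule, trained on the labels of $h$, has error at least $u/2$;
- more than $136d$ points fall into $h\triangle h_0$;
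- more than $136d\gamma/u$ points fall into $h_0$.

Hence there is a sample $S$ on which a quarter of $F$ avoids all three. These hypotheses have distinct traces on $S$, because equal traces give equal predictions and hence distance below $u$.

Each of these traces is determined by its parts outside and inside $h_0$. The outer part is a trace on $S\setminus h_0$ of size at most $136d$. The inner part omits at most $136d$ of at most $136d\gamma/u$ points. Thus
$$|F|\le4\,\Pi(17d/u,\,136d)\,(e\gamma/u)^{136d}.$$
By Lemma 1 and (1), $\log|F|\lesssim\sigma(\gamma)+jd\lesssim j\sigma(\gamma)$. ∎

We also need the inequality of Bousquet (2002). Let $Z$ be the supremum of $|\hat{\mathbb E}\psi-\mathbb E\psi|$ on $m$ examples, over a class of functions with $|\psi-\mathbb E\psi|\le1$ and variance at most $v$. With probability at least $1-e^{-z}$,
$$Z\le\mathbb EZ+\sqrt{2z(v+2\mathbb EZ)/m}+z/(3m).\tag{2}$$

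**Lemma 3.** *Let $0<\gamma\le1$, $z\ge0$ and $m\gamma\ge\sigma(\gamma)+z$. Let $Z_g$ and $Z_q$ be the suprema of $|\hat g-g|$ and $|\hat q-q|$ over the hypotheses with $g\le\gamma$. Both have expectation $\lesssim\sqrt{\gamma\sigma(\gamma)/m}$. With probability at least $1-2e^{-z}$, both are $\lesssim\sqrt{\gamma(\sigma(\gamma)+z)/m}$.*

*Proof.* These hypotheses have empirical mass at most $\gamma'=\min\{1,\gamma+Z_g\}$, and $\sigma(\gamma')\le\sigma(\gamma)$. Condition on the sample and let $\xi_i$ be independent random signs. The processes $\frac1m\sum_i\xi_i1_h(x_i)$ and $\frac1m\sum_i\xi_iy_i1_h(x_i)$ have sub-Gaussian increments with variance proxy $\hat\mu(h\triangle h')/m$. Chaining along the covers that Lemma 2 provides for $\hat\mu$ bounds their expected absolute suprema by a constant times
$$\sqrt{\gamma'/m}+\sum_{j\ge1}\sqrt{2^{-j}\gamma'\,j^2\sigma(\gamma)/m}\ \lesssim\ \sqrt{\gamma'\sigma(\gamma)/m}.$$
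Symmetrization and Jensen's inequality now give
$$\mathbb EZ_g,\ \mathbb EZ_q\ \lesssim\ \sqrt{(\gamma+\mathbb EZ_g)\,\sigma(\gamma)/m}.$$
Solving for $\mathbb EZ_g$ and using $\sigma(\gamma)/m\le\gamma$ proves the first claim. The second follows from (2) with $v=\gamma$. ∎

### 4.2 Proof of Theorem 2

Suppose that $\gamma/2<g\le\gamma$ and $|\hat g-g|,|\hat q-q|\le\Delta\le\gamma/4$. Then $|\hat p-p|\le8\Delta/\gamma$ and $|\hat g^a-g^a|\lesssim\gamma^{a-1}\Delta$. Hence
$$|\hat f_a-f_a|\lesssim\gamma^{a-1}\Delta+|\hat p_0-p_0|.\tag{3}$$

Put $\gamma_j=2^{-j}$. Let $T$ be the least integer with $(2\gamma_T)^a\le\varepsilon/4$, so that $\gamma_T\asymp\varepsilon^{1/a}$. For $j<T$, *shell* $j$ consists of the hypotheses with $\gamma_j/2<g\le\gamma_j$. Shell $T$ consists of those with $g\le\gamma_T$.

Let $c>0$ be a small constant and $\Delta_j=c\varepsilon\gamma_j^{1-a}$, so that $\Delta_j\le\gamma_j/4$. Suppose that $|\hat p_0-p_0|\le c\varepsilon$ and that the deviations of $\hat g$ and $\hat q$ in each shell $j$ are at most $\Delta_j$. For $j<T$, (3) then gives $|\hat f_a-f_a|\le\varepsilon/2$. In shell $T$, both $|f_a|$ and $|\hat f_a|$ are at most $\varepsilon/4$.

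The condition on $\hat p_0$ fails with probability at most $\delta/2$, by Hoeffding's inequality. By Lemma 3, the condition on shell $j$ fails with probability at most $2e^{-z_j}$ once $m$ exceeds a large constant times
$$\gamma_j^{2a-1}\,(\sigma(\gamma_j)+z_j)/\varepsilon^2.\tag{4}$$
Such an $m$ also meets the hypothesis of Lemma 3, since $\gamma_j^a\gtrsim\varepsilon$. It remains to choose $z_j$ for the nonempty shells so that $\sum_j2e^{-z_j}\le\delta/2$ and (4) is $\lesssim M$.

*Case $a>1/2$.* Take $z_j=\log(8/\delta)+j$. By (1), $\sigma(\gamma_j)\le d(j+1)$. The factor $2^{-(2a-1)j}$ absorbs this growth in $j$.

*Case $a<1/2$.* Take $z_j=\log(8/\delta)+T-j$. We have $\sigma(\gamma_j)\le\sigma(\gamma_T)$ and $\gamma_j^{2a-1}/\varepsilon^2\asymp\varepsilon^{-1/a}2^{-(1-2a)(T-j)}$. The last factor absorbs $T-j$.

*Case $a=1/2$.* Take $z_j=\log(4R/\delta)$, where $R\le T+1$ is the number of nonempty shells. It suffices to show $R\le2\ell+1$. Choose one hypothesis from each nonempty shell $j<T$ of a given parity, and list them by increasing mass. The one from shell $j$ has mass above $\gamma_j/2$, while its predecessors together have mass at most $\gamma_j/3$. So it contains a point that they all miss, and the list is a ladder.

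This proves the theorem for $f_a$, and hence for $|f_a|$. For $\chi$ we may pass to the complement and assume $g\le1/2$. On the event above, $\hat g\le3/4$. Since $\chi=|f_{1/2}|/\sqrt{1-g}$,
$$|\hat\chi-\chi|\lesssim|\hat f_{1/2}-f_{1/2}|+|\hat g-g|,\tag{5}$$
which is $\lesssim\varepsilon$. Rescaling $\varepsilon$ by a constant completes the proof. ∎

## 5. Negative Results

We now show that every term of $M$ is necessary, for the given $H$ and for every sequential algorithm. Call $h$ *good* for $D$ if $f(h)\ge\sup_Hf-\varepsilon$. The following lemma is the standard sequential form of Fano's inequality and of the two-point bound.

**Lemma 4.** *Let an algorithm as in Definition 1 have worst-case expected sample size $m$.*

*(a) Let $D$ be drawn from a finitely supported prior with $\mathrm{KL}(D\|D_0)\le\kappa$ for a fixed $D_0$. If each $h\in H$ is good with prior probability at most $\rho$, then $m\kappa\ge(1-\delta)\log(1/\rho)-\log2$.*

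*(b) If no $h$ is good for both $D$ and $D'$, then $m\,\mathrm{KL}(D\|D')\ge\frac14\log(1/\delta)$.*

*Proof.* By Wald's identity (Wald, 1947), the divergence between the laws of a run under $D$ and under $D'$ is at most $m\,\mathrm{KL}(D\|D')$.

For (a), compare the joint law of $D$ and the run with the law in which the run uses $D_0$ instead. The event that the output is good for $D$ has probability at least $1-\delta$ under the first and at most $\rho$ under the second. Data processing gives the claim.

For (b), the same event gives the bound $(1-2\delta)\log\frac{1-\delta}\delta$, which is at least $\frac14\log\frac1\delta$ for $\delta\le1/4$. ∎

All our hard distributions have one form. Take a finitely supported $\mu$ and a function $u$ with $\mu$-mean zero and $|u|\le1/4$. Let $D_u$ have marginal $\mu$ and $\Pr[y=1\mid x]=1/2+u(x)$. With inner products and norms in $L^2(\mu)$,
$$p_0=\tfrac12,\qquad g(p-p_0)=\langle u,1_h\rangle,\qquad \mathrm{KL}(D_u\|D_{u'})\le\tfrac{16}3\|u-u'\|^2.\tag{6}$$
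We always use Lemma 4(a) with the distribution $D_0$ given by $u=0$.

### 5.1 Exponents up to One Half

**Lemma 5 (Planting).** *Let $a\le1/2$. There is $K=K(a)$ with the following property. Let $h_0\in H$ have mass $g_0$ with $(4K\varepsilon)^{1/a}\le g_0\le1/100$, and put $u=K\varepsilon g_0^{-a}(1_{h_0}-g_0)$. Then $|u|\le1/4$ and $\|u\|^2\le K^2\varepsilon^2g_0^{1-2a}$. If $h$ is good for $D_u$, then $h$ or its complement is within distance $g_0/10$ of $h_0$.*

*Proof.* The bounds on $u$ are immediate. Put $\alpha=\mu(h\cap h_0)/g_0\le1$ and $\beta=\mu(h\setminus h_0)/g_0$. By (6),
$$f_a(h)=K\varepsilon(\alpha+\beta)^{a-1}\big((1-g_0)\alpha-g_0\beta\big),\qquad f_a(h_0)=K\varepsilon(1-g_0).$$
Since $\alpha+\beta\le1/g_0$, we have $f_a(h)\ge-K\varepsilon g_0^{1-a}\ge-K\varepsilon/10$. So for $K\ge2$, a hypothesis that is good for $f_a$ or for $|f_a|$ satisfies $f_a(h)\ge f_a(h_0)-\varepsilon$. This implies
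$$\alpha^a\Big(\frac\alpha{\alpha+\beta}\Big)^{1-a}\ge1-\frac2K.\tag{7}$$

For $\chi$, the value $\chi(h)$ equals $\chi(h_0)=K\varepsilon\sqrt{1-g_0}$ times the absolute correlation of $1_h$ and $1_{h_0}$. Complement $h$ if this correlation is negative. The covariance is at most $\mu(h\cap h_0)\,\mu(X\setminus(h\cup h_0))$. So the correlation is at most $\mu(h\cap h_0)/\sqrt{gg_0}=\alpha/\sqrt{\alpha+\beta}$, and (7) holds with $a=1/2$.

Both factors in (7) are at most one. For large $K$ this forces $(1-\alpha)+\beta\le1/10$. ∎

Call $F\subseteq H$ *separated* if all its members have mass at most $1/100$ and any two satisfy $\mu(h\triangle h')>(\mu(h)+\mu(h'))/10$. Suppose that we plant one member of a separated family. By Lemma 5, no hypothesis is good for two different choices, because a set and its complement cannot both have mass below $1/2$.

We thus need large separated families. The traces counted by $\sigma$ may overlap almost completely, so the uniform distribution need not separate them. The next lemma constructs a distribution that does.

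**Lemma 6 (Reweighting).** *Let $\eta\le1/100$ and $\sigma=\sigma(2\eta)>512$. There are a finitely supported $\mu$ and a separated family $F$, all of whose members have mass $\eta$, with $\log|F|\ge\sigma/512-1$.*

*Proof.* Suppose first that $\sigma<32d$. In a shattered set, choose $k=\lfloor(d-1)/2\rfloor$ disjoint pairs and one further point $x_0$. Give each paired point mass $\eta/k$ and give the rest to $x_0$. By the Gilbert–Varshamov bound, there are at least $e^{k/8}$ ways to select one point per pair such that any two selections differ in at least $k/4$ pairs. Hypotheses with these traces have mass $\eta$ and mutual distance at least $\eta/2$. Also $k/8\ge\sigma/512-1$.

Now let $\sigma\ge32d$. Take $e^\sigma$ traces of size at most $d$ on a set $S$ with $|S|\le d/(2\eta)$.

*Step 1: turn traces into words.* Since $2^{|S|}\ge e^\sigma$, we have $|S|\ge2d$. So some $x_0\in S$ lies in at most half of the traces, and we discard those.

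Pad $S$ with dummy points and split it at random into $d$ blocks of size $b=\lceil1/(2\eta)\rceil\le1/\eta$, as in Erdős and Kleitman (1968). A trace has at most one point per block with probability at least $d!/d^d\ge e^{-d}$. Fix a partition for which at least this fraction of the traces do. Among these, keep the traces that meet the most popular set of blocks, say $X_1,\dots,X_k$. We obtain a set of words $W\subseteq X_1\times\dots\times X_k$ with $1\le k\le d$ and
$$B:=\log|W|\ge\sigma-\log2-d-d\log2\ge\sigma-3d.$$

*Step 2: measure the information in each block.* Let $P$ be uniform on $W$ and put $\zeta_i(w)=-\log P(w_i\mid w_1,\dots,w_{i-1})$. These numbers are nonnegative and sum to $B$. Round each down to a multiple of $B/(2k)$. At most $\binom{3k}k\le8^k$ rounded vectors occur. So one of them, $(t_1,\dots,t_k)$, is shared by a set $W'$ with $P(W')\ge8^{-k}$. Its sum $t$ is at least $B/2$.

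For every word $w'$ and every $J\subseteq\{1,\dots,k\}$,
$$P\big(w\in W',\ w_i=w'_i\text{ for all }i\in J\big)\le\exp\Big(-\sum_{i\in J}t_i\Big).\tag{8}$$
To see this, let $E_i$ be the event that $w_i=w'_i$ and $P(w'_i\mid w_1,\dots,w_{i-1})\le e^{-t_i}$. It is determined by the first $i$ letters, and it has probability at most $e^{-t_i}$ given the first $i-1$. The event in (8) is contained in $\bigcap_{i\in J}E_i$.

*Step 3: use the information as weights.* Give mass $\eta t_i/t$ to every point of $X_i$ that occurs in a word. The total is at most $b\eta\le1$, and $x_0$ receives the remainder. Every word now has mass $\eta$.

Call two words neighbors if their intersection has mass at least $\eta/2$. By (8), the neighbors in $W'$ of any word have probability at most $2^ke^{-B/4}$. Greedy selection therefore yields at least $16^{-k}e^{B/4}$ words of which no two are neighbors. The corresponding hypotheses have mutual distance above $\eta$, and
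$$\log|F|\ge B/4-d\log16\ge\sigma/4-4d\ge\sigma/8 .\qquad∎$$

*Proof of the lower bound in Theorem 1 for $a\le1/2$.* Put $\eta=(4K\varepsilon)^{1/a}$. Take a ladder of length $r+1$ with $4^r\eta\le1/100$. Give $x_j$ mass $4^{j-1}\eta$ for $j\le r$, and give the rest to $x_{r+1}$. For $i<j\le r$,
$$\mu(x_j)\le\mu(h_j)\le\tfrac43\mu(x_j),\qquad\mu(h_i\triangle h_j)\ge\mu(x_j).$$
So $h_1,\dots,h_r$ are separated and have mass at least $\eta$. We now apply Lemmas 4 and 5 three times.

- The ladder with $r=2$ exists because $\ell\ge3$. Its masses are of order $\eta$, so $\|u\|^2\lesssim\varepsilon^{1/a}$. Lemma 4(b) gives $\varepsilon^{1/a}m_H\gtrsim\log(1/\delta)$.
- The family of Lemma 6 and Lemma 4(a) give $\varepsilon^{1/a}m_H\gtrsim\sigma(2\eta)-C$ for a constant $C$. Moreover, $\sigma(2\eta)\asymp\sigma(\varepsilon^{1/a})$.
- For $a=1/2$, we have $\|u\|^2\le K^2\varepsilon^2$ whatever the planted mass. The largest admissible $r$ and Lemma 4(a) give $\varepsilon^2m_H\gtrsim\log\min\{\ell,\log(1/\varepsilon)\}-C$.

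The first bound absorbs the constants $C$, so $m_H\gtrsim M$. If $d=\infty$, the first construction in Lemma 6 gives arbitrarily large separated families, and $m_H=\infty$. ∎

### 5.2 Exponents above One Half

*The term $d$.* Let $\mu$ be uniform on $k$ pairs of points from a shattered set. Let $u=\pm b$ with $b=2^{a+1}\varepsilon$, where the two points of a pair have opposite signs and the pairs are oriented independently at random. A hypothesis whose trace is the set of positive points has utility $2\varepsilon$.

For any $h$, put $v=|\langle u,1_h\rangle|/b\le g$. Then $|f_a(h)|=bg^{a-1}v\le bv^{\min\{a,1\}}$. A good $h$ therefore has $v\ge c$ for some $c=c(a)>0$. For fixed $h$, Hoeffding's inequality bounds the probability of this by $2e^{-2c^2k}$. Lemma 4(a) gives $\varepsilon^2m_H\gtrsim k-C$. We may take $k=\lfloor d/2\rfloor$, or any $k$ if $d=\infty$.

*The term $\log(1/\delta)$.* Let $\mu$ be uniform on the points of a ladder of length three. Then $f_a(h)=\langle u,v_h\rangle$, where $v_h=g^{a-1}(1_h-g)$, or $v_h=0$ if $g=0$. These vectors lie in the plane of mean-zero functions, and $v_{h_1}$ and $v_{h_2}$ are linearly independent.

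Let $V=\{v_h:h\in H\}$ for the utility $f_a$, and $V=\{\pm v_h:h\in H\}$ for $|f_a|$. The convex hull of $V$ has two distinct vertices, which in the second case can be chosen not to be opposite. Choose $u$ and $u'$ for which these vertices are the respective unique maximizers over $V$. No hypothesis is optimal for both.

Only finitely many sets $V$ are possible, so the margins can be bounded below in terms of $a$ alone. After scaling $u$ and $u'$ by a large constant times $\varepsilon$, only optimal hypotheses are good. Lemma 4(b) gives $\varepsilon^2m_H\gtrsim\log(1/\delta)$. This completes the proof of Theorem 1. ∎

## 6. Instantiations

### 6.1 Three Rates

**Corollary 1.** *Let the utility be $f_{1/2}$, $|f_{1/2}|$ or $\chi$. Fix a non-degenerate $H$ and $\delta\le1/4$. As $\varepsilon\to0$, with constants that may depend on $H$ and $\delta$,*
$$
m_H(\varepsilon,\delta)=
\begin{cases}
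\Theta(\varepsilon^{-2}), & \ell<\infty,\\
\Theta(\varepsilon^{-2}\log\log(1/\varepsilon)), & \ell=\infty,\ s<\infty,\\
\Theta(\varepsilon^{-2}\log(1/\varepsilon)), & s=\infty,\ d<\infty,\\
\infty, & d=\infty.
\end{cases}
$$
*For $\chi$, the first case holds if and only if $H$ is finite.*

*Proof.* Consider the union of all traces of size at most $d$ on a finite set. In a minimal subfamily with the same union, every member has a private point. This subfamily gives a star, so the union has at most $sd$ points. Hence $\sigma(\eta)\le d\log(es)$ for all $\eta$. If instead $s=\infty$, singleton traces give $\sigma(\eta)\ge\log\lfloor1/\eta\rfloor$. The rates now follow from Theorem 1 and (1).

For the last claim (compare Hanneke, 2024), note that $\ell\le|H|$. Let $H$ be infinite and closed under complements. Choose a point $x_1$ on which $H$ disagrees, a membership value $b_1$ shared there by infinitely many hypotheses, and a hypothesis $h_1$ with the other value. Repeat within the infinite subfamily.

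Pass to a subsequence on which $b_j$ is constant, and complement the $h_j$ if this constant is 1. Then $x_j\in h_j$, and $x_i\notin h_j$ for $i<j$. Every finite initial segment, read backwards, is a ladder. ∎

### 6.2 The Leading Constant in the Middle Case

In the middle case, the hypothesis space does not affect even the leading constant.

**Theorem 3.** *Let the utility be $f_{1/2}$, $|f_{1/2}|$ or $\chi$. If $\ell=\infty$ and $s<\infty$, then for fixed $\delta\le1/4$ and $\varepsilon\to0$,*
$$m_H(\varepsilon,\delta)=(1-\delta+o(1))\,\frac{\log\log(1/\varepsilon)}{2\varepsilon^2}.$$

*Proof.* Write $\Lambda=\log\log(1/\varepsilon)$ and $F=f_{1/2}$. Fix $K>1$, and then a sufficiently small $\theta>0$. Constants in $O(\cdot)$ are absolute. The $o(\cdot)$ terms may depend on $H$, $K$ and $\theta$, but not on $D$.

*Lower bound.* On a ladder, put masses $\mu_j=\varepsilon\theta^{1-j}$ on $x_1,\dots,x_r$, where $r$ is maximal with $\mu_r\le\theta$. Put the rest on $x_{r+1}$. Then $\log r=(1+o(1))\Lambda$.

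Let $u_j=K\varepsilon\mu_j^{-1/2}(1_{\{x_j\}}-\mu_j)$. Since $|u_j|\le K\sqrt\varepsilon$, we have $\mathrm{KL}(D_{u_j}\|D_0)\le(2+o(1))K^2\varepsilon^2$. Under $D_{u_j}$, the utility of $h_j$ is at least $K\varepsilon(1-O(\theta))\ge(1+\theta)\varepsilon$. As $|F|\le\chi$, a good $h$ has $\chi(h)\ge\theta\varepsilon$.

By (6), $\chi(h)^2$ is at most $K^2\varepsilon^2\mu_j/g$ if $x_j\in h$, and at most $K^2\varepsilon^2\mu_j/(1-g)$ otherwise. These bounds sum over $j$ to at most $2K^2\varepsilon^2$. So each $h$ is good for at most $2K^2/\theta^2$ indices. Lemma 4(a) gives $m_H\ge(1-\delta-o(1))\Lambda/(2K^2\varepsilon^2)$.

*Upper bound.* Take $m=\lceil K\Lambda/(2\varepsilon^2)\rceil$ examples and return an empirical maximizer $\hat h$. We show that it errs with probability $o(1)$. For $\chi$ we consider only hypotheses with $g\le1/2$. Recall that $\sigma$ is bounded, since $s<\infty$. Each estimate below holds with probability $1-o(1)$, as does $|\hat p_0-p_0|=o(\varepsilon)$.

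Let $f^*=\sup_Hf$ and $\tau=|f^*|+\varepsilon$. Theorem 2, with failure probability $1/\log(1/\varepsilon)$, gives $\sup_H|\hat f-f|\le B\varepsilon$ for an absolute constant $B\ge1$. So $\hat h$ is a *contender*, by which we mean that its utility is at least $f^*-2B\varepsilon$. Every contender satisfies
$$|F|=O(\tau),\qquad\sqrt{2g}\ge|f^*|-2B\varepsilon .$$
Fix a contender $h^*$ with $f(h^*)\ge f^*-\theta\varepsilon$.

First consider $h^*$ and the contenders with $g\le\tau^2/\theta^2$ or $g\ge\theta$. Apart from those with $g\le\theta^2\varepsilon^2$, they occupy a number of dyadic shells that is bounded in terms of $\theta$. Indeed, either $|f^*|\le4B\varepsilon$ and $\tau=O(\varepsilon)$, or all contenders have $g\ge\tau^2/32$.

Apply Lemma 3 with $z=\sqrt\Lambda$ to these shells and to $\gamma=\theta^2\varepsilon^2$. The deviations are $o(\varepsilon\sqrt\gamma)$, and hence also $o(\gamma)$. In the shells, (3) and (5) give $|\hat f-f|=o(\varepsilon)$. If $g\le\theta^2\varepsilon^2$, both $f$ and $\hat f$ are $O(\theta\varepsilon)$.

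The remaining contenders have $\tau^2/\theta^2<g<\theta$. Split them into $O(\theta^{-1}\log(1/\varepsilon))$ groups with $\gamma/(1+\theta)<g\le\gamma\le\theta$. Use $z=(1+\theta)\Lambda$ in each group, so that the failure probabilities sum to $o(1)$. Lemma 3 gives
$$|\hat g/g-1|=O(\varepsilon/\sqrt\gamma)=O(\theta\varepsilon/\tau).$$
The function $\psi_h=1_h(x)(y-p_0)$ has mean $\sqrt g\,F$ and second moment $gp(1-p)+F^2\le(\frac14+O(\theta^2))\gamma$. Let $Z$ be its largest empirical deviation within the group. Lemma 3 gives $\mathbb EZ=o(\varepsilon\sqrt\gamma)$, which is also $o(\gamma)$. Furthermore, $z/m=O(\varepsilon^2)=O(\theta\varepsilon\sqrt\gamma)$. So (2) yields $Z\le(K^{-1/2}+O(\theta))\varepsilon\sqrt\gamma$, and
$$|\hat F-F|\le\frac Z{\sqrt{\hat g}}+|F|\,\Big|\sqrt{g/\hat g}-1\Big|+|\hat p_0-p_0|\le(K^{-1/2}+O(\theta))\,\varepsilon .$$
The same bound holds for $\chi$, because $g,\hat g=O(\theta)$ and $|F||\hat g-g|=O(\gamma\varepsilon)=O(\theta\varepsilon)$.

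Since $\hat f(\hat h)\ge\hat f(h^*)\ge f^*-O(\theta\varepsilon)$, we conclude that
$$f(\hat h)\ge f^*-(K^{-1/2}+O(\theta))\varepsilon\ge f^*-\varepsilon .$$
The algorithm can therefore afford to answer without sampling with probability $\delta-o(1)$. This reduces the expected sample size to $(1-\delta+o(1))m$. Letting $K\downarrow1$ in both bounds proves the theorem. ∎

### 6.3 Hypothesis Spaces Used for KDD Problems

**Table 2.** Sample complexity for the binomial test and for $\chi$ with $r$ numeric attributes, up to absolute constants.

| Hypotheses | $\varepsilon^2\,m_H(\varepsilon,\delta)$ |
|---|---|
| one threshold test, $x_i\ge v$ or $x_i<v$ | $\log r+\log\log(1/\varepsilon)+\log(1/\delta)$ |
| one interval test, $v\le x_i\le v'$ | $\log r+\log(1/\varepsilon)+\log(1/\delta)$ |
| conjunctions of interval tests | $r\log(1/\varepsilon)+\log(1/\delta)$ |

All three spaces have $\ell=\infty$. The first two shatter $\lfloor\log_2r\rfloor$ points and have $O(rt^2)$ traces on $t$ points, so $d\asymp\log(2r)$.

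For thresholds, $\Pi(t,d)\le2rd+1$, which gives the first row. For intervals, the trace count bounds $\sigma$ from above, while (1) and $s=\infty$ bound it from below. The general bounds of Section 2 would give the product $\log r\cdot\log(1/\varepsilon)$ here, instead of the sum.

For conjunctions, $d\asymp r$, and (1) gives the upper bound. For the lower bound, let $r\ge2$ and $b=\lfloor1/\eta\rfloor$. Place the points $(j,\,b+1-j)$, $j=1,\dots,b$, in each of $\lfloor r/2\rfloor$ disjoint coordinate planes, with all other coordinates zero. A box with a corner at the origin can select any one point from each plane. Hence $\sigma(\eta)\ge\lfloor r/2\rfloor\log b$. The case $r=1$ is covered by the second row.

### 6.4 The Gini and Chi-Square Criterion

Theorem 3 of Scheffer and Wrobel (2001) asserts that no sampling algorithm exists for $\chi^2=\frac g{1-g}(p-p_0)^2$. The argument rests on the divergence of $g/(1-g)$ as $g\to1$. But when $p_0$ is the overall frequency of the target, as in their problem setting, $|p-p_0|\le1-g$ and the divergence cancels. Indeed,
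$$\chi^2=\frac{q^2}g+\frac{(p_0-q)^2}{1-g}-p_0^2 ,$$
and $q^2/g$ is Lipschitz on $0\le q\le g$, with partial derivatives $2p$ and $-p^2$.

Lemma 3 with $\gamma=1$ now shows that $O((d+\log(1/\delta))/\varepsilon^2)$ examples solve the $n$-best problem for $\chi^2$, provided that $p_0$ is estimated from the same sample. The impossibility claim therefore does not hold in this setting. Concentration of the empirical Gini gain for individual splits was already used by Rutkowski et al. (2013).

## 7. Discussion and Related Results

The upper bound combines known tools: shallow packings, chaining and peeling. Shallow-cell complexity has been related to local covering numbers before, in the study of $\varepsilon$-nets (Kupavskii & Zhivotovskiy, 2020). To our knowledge, the converse in Lemma 6 is new. It shows that a plain count of traces at the single depth $d$ can always be turned into a hard distribution, and this is what makes the bounds match for each space. The star number also separates rates in other problems, such as data selection (Hanneke et al., 2025).

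The results extend in two ways. First, a correct set of $n$ hypotheses contains a good one, so Lemma 4(a) applies to the $n$-best problem with $n\rho$ in place of $\rho$. The last three cases of Corollary 1 thus hold for every fixed $n$. Second, Theorem 1 holds for the $c$-class utilities $g^a\frac1c\sum_i|p_i-p_{0i}|$, with constants that also depend on $c$. For the upper bound, apply Theorem 2 to each class. For the lower bound, use only two classes. This covers all the non-averaging utilities for which Scheffer and Wrobel tabulate sample bounds.

Our results concern the worst case over distributions, where they show that sequential sampling saves at most a constant factor. They do not limit its savings on easy distributions, and they do not address the running time of empirical maximization. For additive error in $\chi^2$, as opposed to $\chi$, we have proved only an upper bound. A class-by-class characterization for that criterion remains open.
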